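\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title[Memory of predictive distributions]{Memory of predictive distributions driven by sample means and variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $x_1,\ldots,x_s\in\R^p$ be observed data. Suppose $Y=(X_{s+1},X_{s+2},\ldots)$ is generated by the predictive distributions
$$\alpha_n=\mathcal{L}(M_n,Q_n),$$
where $M_n$ and $Q_n$ are the sample mean and covariance matrix and $\mathcal{L}$ is the location-scale family of a density $\phi$. We ask what $Y$ reveals about the data. In every dimension, all forecasters started from different data merge if and only if $\sqrt\phi$ has half a derivative in $L^2$ along the affine group. For $p=1$, and any $\phi$ with a moment of order greater than $4$, we find exactly what can be recovered from $Y$. The pair $(\sum_ix_i,\sum_ix_i^2)$ keeps a conditional density, or has a conditional density on a line, or is determined. The classification involves a second sharp threshold, at one third of a derivative. The three cases occur for chi-square kernels with three, two and one degrees of freedom, respectively. For the exponential kernel, different values of the pair give singular laws and yet no consistent estimator exists.
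\end{abstract}

\maketitle

\section{Introduction}

\noindent Let $X=(X_1,X_2,\ldots)$ be a sequence of random vectors in $\R^p$, with predictive distributions $\alpha_n(\cdot)=P(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)$. Garelli, Leisen, Pratelli and Rigo \cite{GLPR} proposed the rule
\begin{equation}\label{rule}
\alpha_n=\mathcal{L}(M_n,Q_n),\qquad M_n=\frac1n\sum_{i=1}^nX_i,\qquad Q_n=\frac1n\sum_{i=1}^nX_iX_i^t-M_nM_n^t.
\end{equation}
Here $\mathcal{L}(m,q)$ is the law of $m+q^{1/2}Z$, and $Z$ is a standardized random vector whose density $\phi$ we call the {\em kernel}. They proved that $\alpha_n$ converges in total variation a.s. Their theorem needs no smoothness of $\phi$, and so it treats Gaussian, exponential and uniform kernels alike.

\medskip

\noindent In predictive resampling \cite{FHW}, one observes $x_1,\ldots,x_s$ and uses \eqref{rule} to simulate a {\em run} $Y=(X_{s+1},X_{s+2},\ldots)$. The data affect $Y$ only through
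$$\tau=\Bigl(\sum_{i=1}^sx_i,\ \sum_{i=1}^sx_ix_i^t\Bigr),$$
and their weight in $(M_n,Q_n)$ is of order $1/n$. Our question is: {\em does the run forget the data, or can $\tau$ be read off from $Y$?}

\subsection{Forgetting the data}
The question arises in at least three ways.

\begin{example}
In a dominated Bayesian model, the posterior is absolutely continuous with respect to the prior. Hence the joint law of the data and the future is absolutely continuous with respect to the product of its marginals. In particular, the future determines no continuously distributed statistic of the data. Since \eqref{rule} is offered as a substitute for a Bayesian model, one would like to know whether it shares this property.
\end{example}

\begin{example}
Two forecasters use \eqref{rule}, disagree about $x_1,\ldots,x_s$, and then see the same observations. Their forecasts of the next observation become close. {\em Merging}, in the sense of Blackwell and Dubins \cite{BD}, requires the same of their forecasts of the whole future.
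\end{example}

\begin{example}
Suppose $Y$ is released as synthetic data. If $p=1$ and $Y$ determines $\tau$, anyone who knows all but two of the $x_i$ can compute the remaining two values.
\end{example}

\subsection{Our contribution}
The answer depends on the fractional smoothness of $\sqrt\phi$. Theorem \ref{merge} gives a necessary and sufficient condition for merging, for every $p$. Our main result, Theorem \ref{main}, determines what $Y$ reveals when $p=1$, with no regularity assumption on $\phi$. Between forgetting and exact recovery there is an intermediate regime, in which $Y$ reveals one linear combination of $\sum_ix_i$ and $\sum_ix_i^2$. The coefficients of this combination are in general chosen by the run itself.

\medskip

\noindent As far as we know, the question has not been considered before. Battiston and Cappello \cite{BC25,BC26} study asymptotic exchangeability and limit theorems for a class of rules which includes \eqref{rule} with Gaussian kernel. Dreassi, Leisen, Pratelli and Rigo \cite{DLPR} show by examples that close predictives, or a common exchangeable limit, are compatible with very different laws for the sequence.

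\medskip

\noindent The closest earlier results concern {\em deterministic} perturbations of an i.i.d. sequence; see Kakutani \cite{KAK}, Shepp \cite{SHEPP}, Chatterji and Mandrekar \cite{CM} and Steele \cite{STEELE}. If $Q_n$ were frozen, changing the data would translate the $n$-th innovation by $a/n$, and the exponent $1/2$ would follow from Kakutani's theorem and Plancherel's identity. In \eqref{rule}, the perturbations are non-commuting affine maps whose direction is random and depends on the whole run. This is the source of the intermediate regime and of the exponent $1/3$. It also means that a criterion for singularity cannot decide what is recoverable (Corollary \ref{two}). The form of Theorem \ref{main}, one statement on what is determined and one on what remains diffuse, is borrowed from the rigidity and tolerance theorems of Ghosh and Peres \cite{GP} for point processes.

\section{Results}\label{res}

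\noindent We state the results here, apply them to specific kernels in Section \ref{ill}, and prove them in the Appendix.

\subsection{Preliminaries and notation}
As in \cite{GLPR}, $Z$ has a Lebesgue density $\phi$, mean $0$, covariance $I$, and a finite moment of some order greater than $2$. Let $\mathcal{M}$ be the set of positive definite $p\times p$ matrices. The sample size $s>p$ is fixed and known, and $\Theta$ is the open set of those $\tau$ for which $Q_s\in\mathcal{M}$. For $\tau\in\Theta$, let $P_\tau$ be the law of $Y$. We set $\mathcal{G}_n=\sigma(X_{s+1},\ldots,X_n)$, and $P_\tau(\cdot\mid\mathcal{G}_n)$ is the version obtained by running \eqref{rule} from time $n$. Total variation distance is denoted by $\norm{\cdot}$.

\medskip

\noindent We use the following fact from \cite[Theorem 4]{GLPR}:
$$M_n\rightarrow M\quad\text{and}\quad Q_n\rightarrow Q\in\mathcal{M},\qquad P_\tau\text{-a.s.}$$
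It is stated there for one initialization, but its proof uses only the recursion and a non-singular initial covariance. Note that $(M,Q)$ is a function of $Y$ alone.

\medskip

\noindent The Hellinger distance between densities is $H(f,g)=\norm{\sqrt f-\sqrt g}_{L^2}$. Let $V$ be the Euclidean space of affine maps $v(z)=v_1+v_2z$ on $\R^p$, written $v=(v_1,v_2)$. For $\abs v<1$, let $\phi_v$ be the density of $Z+v(Z)$, and define
$$h(v)=H(\phi_v,\phi),\qquad\omega(t)=\sup_{\abs v\le t}h(v).$$
The function $h$ is continuous, so $\omega(t)\rightarrow0$ as $t\rightarrow0$. The two conditions of interest are
$$(C_{1/2})\quad\sum_{n\ge2}\omega(n^{-1})^2<\infty,\qquad\qquad(C_{1/3})\quad\sum_{n\ge2}\omega(n^{-3/2})^2<\infty.$$
Equivalently, $(C_\nu)$ says that $\int_0^1\omega(t)^2\,t^{-1-2\nu}dt<\infty$. For compactly supported $\phi$, this amounts to $\sqrt\phi$ belonging to the Sobolev space $W^{\nu,2}$.

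\subsection{Merging and singularity}

\begin{theorem}\label{merge}
Let $p\ge1$. If $(C_{1/2})$ holds, then for all $\tau,\tau'\in\Theta$
\begin{equation}\label{bd}
\norm{P_\tau(\cdot\mid\mathcal{G}_n)-P_{\tau'}(\cdot\mid\mathcal{G}_n)}\longrightarrow0,\qquad P_\tau\text{-a.s.},
\end{equation}
and $P_\tau$ is equivalent to $P_{\tau'}$ provided $\phi>0$ a.e. If $(C_{1/2})$ fails and $\tau,\tau'$ correspond to different sample means, then $P_\tau\perp P_{\tau'}$ and the distance in \eqref{bd} equals $1$ for every $n$.
\end{theorem}

\subsection{What a run reveals}
Let $p=1$, so that $V=\R^2$. Call a unit vector $e=(e_1,e_2)$ {\em regular} if
$$\sum_{n\ge2}\,\sup_{\abs t\le1/n}h(te)^2<\infty.$$
The maps $z\mapsto z+te(z)$ are translations if $e_2=0$, and dilations about $-e_1/e_2$ otherwise. If $(C_{1/2})$ fails, there is at most one regular vector up to sign; see \eqref{sub} below. Define
$$F_0=\begin{cases}
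\R^2&\text{if }(C_{1/2})\text{ holds},\\
\R e&\text{if }(C_{1/2})\text{ fails, }e\text{ is regular, and either }(C_{1/3})\text{ holds or }e_1=0,\\
\{0\}&\text{in all other cases},
\end{cases}$$
and let $J=J(Y)$ be the invertible linear map
$$J\delta=\bigl(\sqrt Q\,\delta_1,\ 2M\sqrt Q\,\delta_1+2Q\,\delta_2\bigr),\qquad\delta\in\R^2.$$

\begin{theorem}\label{main}
Let $p=1$ and $E\abs Z^u<\infty$ for some $u>4$.
\begin{itemize}
\item[(a)] There is a Borel function $\hat\tau:\R^\infty\rightarrow\R^2$ such that
$$P_\tau\bigl(\tau\in\hat\tau(Y)+JF_0\bigr)=1\qquad\text{for every }\tau\in\Theta.$$
\item[(b)] Suppose $\tau$ is random, with any density on $\Theta$, and $Y$ has law $P_\tau$ given $\tau$. Then, a.s., the conditional law of $\tau$ given $Y$ is absolutely continuous with respect to Lebesgue measure on $\hat\tau(Y)+JF_0$.
\end{itemize}
\end{theorem}

\noindent Thus the conditional law of $\tau$ has the dimension of $F_0$, and $\tau$ can be recovered from one run if and only if $F_0=\{0\}$.

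\medskip

\noindent Here is the informal reason for the two thresholds. Replacing $\tau$ with $\tau+J\delta$ perturbs the $n$-th innovation by an affine map close to $-\delta/n$. If $\delta$ has a regular direction, this first order term cannot be detected. But the perturbation is computed from $(M_n,Q_n)$, which differs from $(M,Q)$ by about $n^{-1/2}$. Unless $\delta_1=0$, a transversal term of order $n^{-3/2}$ remains, and $(C_{1/3})$ decides whether that term can be detected.

\begin{corollary}\label{two}
In Theorem \ref{main}, suppose $F_0=\R e$ with $e_1\ne0$. Then the laws $P_\tau$, $\tau\in\Theta$, are pairwise singular, but no sequence of estimators based on one run is consistent for $\tau$. Two independent runs determine $\tau$ a.s.
\end{corollary}

\noindent Pairwise singular families whose parameter cannot be recovered are known in measure theory; see \cite{MPW}. Corollary \ref{two} shows that they are produced by a simple resampling scheme.

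\section{Illustrations}\label{ill}

\noindent For Gaussian and Laplace kernels $\omega(t)=O(t)$, so the $P_\tau$ are all equivalent. For the uniform kernel, every direction $e$ moves an endpoint of the support, and $h(te)^2\asymp\abs t$. Hence $F_0=\{0\}$: one run determines the mean and the variance of the data exactly.

\begin{example}[Gamma kernels]
Let $Z$ be a standardized Gamma variable with shape $k$. Dilation about the endpoint $-\sqrt k$ has finite Fisher information, so $e\propto(\sqrt k,1)$ is regular. For a translation by $t>0$, split the Hellinger integral at distance $2t$ from the endpoint. This gives $\omega(t)^2\asymp t^k$ for $k<2$ and $\omega(t)^2=O(t^2\log(1/t))$ for $k\ge2$. Therefore:

\medskip

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
shape & $\dim F_0$ & determined by one run\\ \hline
$k>1$ & $2$ & $\tau$ keeps a conditional density\\ \hline
$2/3<k\le1$ & $1$ & $\sum_{i=1}^s\bigl(x_i-M-\sqrt{Q/k}\bigr)^2$\\ \hline
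$k\le2/3$ & $0$ & $\sum_{i=1}^sx_i$ and $\sum_{i=1}^sx_i^2$\\ \hline
\end{tabular}
\end{center}

\medskip

\noindent The chi-square kernels with $3$, $2$ and $1$ degrees of freedom fall in the first, second and third row. Corollary \ref{two} applies to the second row, which contains the exponential kernel.
\end{example}

\begin{example}
Let $\phi(z)\propto\abs z^{k-1}\exp(-c\abs z)$ with $0<k<1$. Dilation about $0$ is regular and $(C_{1/2})$ fails. So, for all such $k$, a run determines the mean of the data but not their variance. Here $\phi>0$, which shows that recovery does not rely on a boundary of the support.
\end{example}

\section{Discussion}

\noindent Convergence of the predictives \eqref{rule} is insensitive to the smoothness of the kernel, whereas their memory is governed by it. Our statements concern a complete infinite run. We have not studied the best accuracy attainable from finitely many simulated points.

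\medskip

\noindent Two extensions of Theorem \ref{main} remain open. Without a fourth moment, $Q_n$ fluctuates on a scale larger than $n^{-1/2}$, and we expect the exponent $1/3$ to change. For $p>1$, the rule is not affinely equivariant unless $Z$ is spherical, so the backward representation of Remark \ref{back} is not available in general.

\bigskip

\begin{center}\textbf{APPENDIX}\end{center}

\medskip

\noindent The letter $C$ denotes constants which may change from line to line. The innovations $Z_{n+1}=Q_n^{-1/2}(X_{n+1}-M_n)$, $n\ge s$, are i.i.d. with density $\phi$ under $P_\tau$. If $\tau'-\tau=(a,b)$, the statistics computed from $\tau'$ and the same $Y$ are
\begin{equation}\label{diff}
M_n'=M_n+\frac an,\qquad Q_n'=Q_n+\frac{b-aM_n^t-M_na^t}{n}-\frac{aa^t}{n^2}.
\end{equation}

Hellinger distance is invariant under bijections. Hence $h$, seen as a function of the map $\mathrm{id}+v$, is subadditive under composition and invariant under inversion. Also, $H(\phi_u,\phi_v)=h\bigl((I+u_2)^{-1}(v-u)\bigr)$. Write $\omega(B)=\sup_{v\in B}h(v)$. If $p=1$ and $B$ is convex and symmetric, cutting the segment $[u,v]$ into $\lceil2\lambda\rceil$ pieces gives
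\begin{equation}\label{sub}
H(\phi_u,\phi_v)\le\lceil2\lambda\rceil\,\omega(B)\qquad\text{if }\abs u,\abs v\le1/2\text{ and }v-u\in\lambda B.
\end{equation}

Three lemmas are needed for Theorem \ref{merge}. The first belongs to the standard theory of Hellinger processes \cite[Chapters IV--V]{JS}.

\begin{lemma}\label{hell}
Let $P$ and $P'$ be laws of a finite or infinite sequence, with predictive densities $f_n$ and $f_n'$, and let $H_n=H(f_n,f_n')$. If $\sum_nH_n^2=\infty$ $P$-a.s., then $P\perp P'$. Moreover,
$$\norm{P-P'}\le2\sqrt\epsilon+P\Bigl(\sum_nH_n^2>\epsilon\Bigr)\qquad\text{for all }\epsilon\in(0,1).$$
\end{lemma}

\begin{proof}
The square root of the likelihood ratio at time $n$ equals $\prod_{i\le n}(1-H_i^2/2)$ times a non-negative $P$-martingale with mean $1$. If the series diverges a.s., the likelihood ratio therefore tends to $0$ a.s., and $P\perp P'$.

Next, let $P''$ use $f_n'$ as long as $\sum_{i\le n}H_i^2\le\epsilon$, and $f_n$ afterwards. For the pair $(P,P'')$ the above product is at least $1-\epsilon/2$, so $\norm{P-P''}\le\sqrt\epsilon$. Since $P'$ and $P''$ agree on subsets of $\{\sum_nH_n^2\le\epsilon\}$,
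$$\norm{P'-P''}\le P''\Bigl(\sum_nH_n^2>\epsilon\Bigr)\le P\Bigl(\sum_nH_n^2>\epsilon\Bigr)+\sqrt\epsilon.\qedhere$$
\end{proof}

\begin{lemma}\label{dens}
Under $P_\tau$, the pair $(M,Q)$ has a density on $\R^p\times\mathcal{M}$.
\end{lemma}

\begin{proof}
Put $\theta_i=(M_i,Q_i)$. Then $\theta_i=\theta_{i-1}+\Psi(\theta_{i-1})\xi_i$, where
$$\xi_i=\frac1i\Bigl(Z_i,\ \frac{i-1}{i}Z_iZ_i^t-I\Bigr),\qquad\Psi(m,q)(z,S)=\bigl(q^{1/2}z,\ q^{1/2}Sq^{1/2}\bigr).$$
By the Marcinkiewicz--Zygmund strong law and summation by parts, $\zeta_i=\sum_{j>i}\xi_j$ is a.s. $O(i^{-\epsilon})$ for some $\epsilon>0$. Thus $\chi_j=\abs{\zeta_j}+\sum_{i>j}\abs{\xi_i}\abs{\zeta_i}\rightarrow0$ a.s. Every convergent solution of the recursion satisfies
$$\theta_\infty=\theta_j+\Psi(\theta_j)\zeta_j+\sum_{i>j}\bigl\{\Psi(\theta_i)-\Psi(\theta_{i-1})\bigr\}\zeta_i.$$

Fix a compact convex $K\subset\R^p\times\mathcal{M}$. Take two convergent solutions, driven by the same $(Z_i)_{i>n}$, which stay in $K$ from time $n$ on. Let $d_i$ be their difference and $d^*=\sup_{i\ge n}\abs{d_i}$. As $\Psi$ is smooth, their terms in braces differ by at most $Cd^*\abs{\xi_i}$. Hence $\abs{d_\infty-d_j}\le C_Kd^*\chi_j$ for $j\ge n$. On the event $\{C_K\sup_{j\ge n}\chi_j\le1/2\}$, it follows that $\abs{d_n}\le d^*\le2\abs{d_\infty}$.

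Let $N$ be a Lebesgue null set. On the above event, the starting points whose solution stays in $K$ and has its limit in $N$ form a Lipschitz image of a subset of $N$, hence a null set. For $n>s+p$, the variable $\theta_n$ has a density and is independent of $(Z_i)_{i>n}$. Letting $n\rightarrow\infty$ and then enlarging $K$ gives $P_\tau((M,Q)\in N)=0$.
\end{proof}

\begin{lemma}\label{span}
If $(C_{1/2})$ fails, there is a proper linear subspace $V_0\subset V$ such that $nv_n\rightarrow v$ and $\sum_nh(v_n)^2<\infty$ imply $v\in V_0$.
\end{lemma}

\begin{proof}
Otherwise $V$ has a basis of such limits $v^j=\lim_nnv_n^j$. Let $\abs\cdot_*$ be the maximum norm in this basis. Let $\eta_k$ be the minimum of $\sum_jh(v_n^j)$ over $2^k\le n<2^{k+1}$, attained at $n_k$. Then $\sum_k2^k\eta_k^2<\infty$. Put $o_k=\sup\{h(u):\abs u_*\le2^{1-k}\}$.

If $\abs u_*\le2^{1-k}$, choose integers $\abs{i_j}\le4$ with $\abs{u-\sum_ji_jv^j/n_k}_*\le2^{-k-1}$. The composition $g$ of the maps $(\mathrm{id}+v^j_{n_k})^{i_j}$ equals $\mathrm{id}+\sum_ji_jv^j/n_k+o(2^{-k})$. For large $k$, therefore, $\mathrm{id}+u=g\circ(\mathrm{id}+u')$ with $\abs{u'}_*\le2^{-k}$. Subadditivity gives $o_k\le4\eta_k+o_{k+1}$. Since $o_k\rightarrow0$,
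$$2^{k/2}o_k\le4\sum_{i\ge0}2^{-i/2}\,\bigl(2^{(k+i)/2}\eta_{k+i}\bigr).$$
The right-hand side is square summable in $k$. So $(C_{1/2})$ holds, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{merge}}]
The two predictives at time $n$ are at Hellinger distance $h(v_n)$, where $v_n=\bigl(Q_n^{-1/2}a/n,\ Q_n^{-1/2}(Q_n')^{1/2}-I\bigr)$. By \eqref{diff}, $nv_n\rightarrow v(M,Q)$ a.s., with
$$v(m,q)=\bigl(q^{-1/2}a,\ q^{-1/2}D_q(b-am^t-ma^t)\bigr).$$
Here $D=D_q(S)$ is the derivative of the matrix square root, that is, the solution of $q^{1/2}D+Dq^{1/2}=S$.

Under $(C_{1/2})$, we get $\sum_nh(v_n)^2<\infty$ a.s. By Lemma \ref{hell}, the distance in \eqref{bd} is at most $2\sqrt\epsilon+P_\tau\bigl(\sum_{i\ge j}h(v_i)^2>\epsilon\mid\mathcal{G}_n\bigr)$ for $n\ge j$. Letting $n\rightarrow\infty$, $j\rightarrow\infty$ and $\epsilon\rightarrow0$ proves \eqref{bd}. If $\phi>0$ a.e., the two laws are equivalent on each $\mathcal{G}_n$. Then $P_{\tau'}(A)=0$ and \eqref{bd} imply $1_A=\lim_nP_\tau(A\mid\mathcal{G}_n)=0$, $P_\tau$-a.s. Equivalence follows by symmetry.

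Now suppose $(C_{1/2})$ fails and $a\ne0$. We claim that the $v(m,q)$ span $V$. Varying $m$, their span contains $(0,q^{-1/2}D_q(S))$ for $S=ac^t+ca^t$ and any $c\in\R^p$. Take a unit vector $y$, and let $\Pi=yy^t$, $\Pi'=I-\Pi$ and $q^{1/2}=\lambda\Pi+\Pi'$. Then
$$q^{-1/2}D_q(S)=\frac{\Pi S\Pi}{2\lambda^2}+\frac{\Pi S\Pi'}{\lambda(1+\lambda)}+\frac{\Pi'S\Pi}{1+\lambda}+\frac{\Pi'S\Pi'}{2}.$$
The four coefficients are linearly independent functions of $\lambda>0$. So the span contains $(0,\Pi S)$, where $\Pi S=y\{(y^ta)c+(y^tc)a\}^t$. If $y^ta\ne0$, the vector in braces ranges over $\R^p$ with $c$. Thus the span contains $(0,v_2)$ for every matrix $v_2$. It then contains every $(q^{-1/2}a,0)$, and the claim follows.

Since $v$ is real analytic, $\{(m,q):v(m,q)\in V_0\}$ is a null set. By Lemmas \ref{dens} and \ref{span}, $\sum_nh(v_n)^2=\infty$ a.s., and Lemma \ref{hell} gives $P_\tau\perp P_{\tau'}$. As $M_n'\ne M_n$, the same argument applies from any time $n$.
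\end{proof}

\medskip

\noindent From now on, the assumptions of Theorem \ref{main} are in force. The difficulty is that $J$ depends on the whole run. We deal with it by reading the innovations backwards in time.

\begin{remark}\label{back}
Let $\Omega_0$ be the set of innovation sequences $\bz=(z_{s+1},z_{s+2},\ldots)$ for which $(M_n,Q_n)$ converges and $Q>0$. On $\Omega_0$ define
$$m_n=\frac{M_n-M}{\sqrt Q},\qquad\sigma_n=\sqrt{Q_n/Q},\qquad r_n=(m_n,\sigma_n-1).$$
By affine equivariance, $\Omega_0$ is a tail set not depending on $\tau$, and {\em $r_n$ is a function of $z_{n+1},z_{n+2},\ldots$ only}. The relations
$$\sigma_n=\sigma_{n+1}\Bigl\{\frac n{n+1}\Bigl(1+\frac{z_{n+1}^2}{n+1}\Bigr)\Bigr\}^{-1/2},\qquad m_n=m_{n+1}-\frac{\sigma_nz_{n+1}}{n+1}$$
will be written $r_n=\Phi_n(r_{n+1},z_{n+1})$. For $r$ in a compact subset of $\R\times(-1,\infty)$,
\begin{equation}\label{Phi}
\abs{\Phi_n(r,z)-r}\le C(1+z^2)/n,\qquad\abs{\partial_z\Phi_n(r,z)}\le C(1+\abs z)/n.
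\end{equation}

Say that $\bz'$ is the {\em $\delta$-shift} of $\bz$ if they are the innovations of the same run, computed from $\tau+J\delta$ and $\tau$ respectively. By \eqref{diff},
\begin{equation}\label{shift}
z_{n+1}'=z_{n+1}+G(\delta/n,r_n)(z_{n+1}),\qquad r_n'=\Gamma(\delta/n,r_n),
\end{equation}
where, for $r=(m,\sigma-1)$ and $\sigma'=\{\sigma^2+2(\xi_2-\xi_1m)-\xi_1^2\}^{1/2}$,
$$G(\xi,r)=(-\xi_1/\sigma',\ \sigma/\sigma'-1)\in V,\qquad\Gamma(\xi,r)=(m+\xi_1,\ \sigma'-1).$$
Both maps are smooth for small $\xi$, and $G(\xi,r)$ has first coordinate $0$ if $\xi_1=0$. Locally uniformly in $r$, and with $e^\perp=(e_2,-e_1)$ for a unit vector $e$,
\begin{equation}\label{G}
\begin{split}
G(\xi,r)&=-\sigma^{-2}\bigl\{\xi+\xi_1(\sigma-1,-m)\bigr\}+O(\abs\xi^2),\\
e^\perp\cdot G(te,r)&=-\sigma^{-2}\,t\,e_1\,(e\cdot r)+O(t^2).
\end{split}
\end{equation}

Finally, for the i.i.d. sequence $\bZ=(Z_{s+1},Z_{s+2},\ldots)$,
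\begin{equation}\label{clt}
E\min(1,\abs{r_n}^2)\le C/n,\quad\text{and }\sqrt n\,r_n\text{ has a non-degenerate normal limit law.}
\end{equation}
To see this, start at time $n$ from $(M_n,Q_n)=(0,1)$. The ratios $Q_i/Q_{i-1}=1+(Z_i^2-1)/i-Z_i^2/i^2$ are independent, with mean $1-i^{-2}$ and variance $O(i^{-2})$. So $\sup_{i\ge n}E(Q_i-1)^2=O(1/n)$. By orthogonality of martingale increments,
$$(M,\,Q-1)=\sum_{i>n}\frac{(Z_i,\,Z_i^2-1)}i+O_{L^2}(1/n).$$
The vector $(Z,Z^2)$ has non-singular covariance, as $Z$ has a density. Since $r_n=(-M/\sqrt Q,\,1/\sqrt Q-1)$, Lindeberg's theorem yields \eqref{clt}.
\end{remark}

\noindent To each subspace $F\ne\{0\}$ of $\R^2$ we attach linear maps $A_n:\R^d\rightarrow V$, which record the size of $G(\delta/n,r_n)$ for $\delta\in F$:
\begin{itemize}
\item[(I)] if $F=\R^2$, then $d=2$ and $A_nx=x/n$;
\item[(II)] if $F=\R e$ with $e_1=0$, then $d=1$ and $A_nx=xe/n$;
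\item[(III)] if $F=\R e$ with $e_1\ne0$, then $d=2$ and $A_nx=x_1e/n+x_2e^\perp/n^{3/2}$.
\end{itemize}
Let $B_n=\{A_nx:\abs x\le1\}$ and $w_n(z)=\max_{v\in B_n}\abs{v(z)}$. Call $F$ {\em invisible} if $\sum_n\omega(B_n)^2<\infty$, and call $\{0\}$ invisible too. By \eqref{sub}, invisibility means $(C_{1/2})$ for type I, regularity of $e$ for type II, and regularity of $e$ together with $(C_{1/3})$ for type III. Again by \eqref{sub}, two linearly independent regular vectors force $(C_{1/2})$. Therefore
\begin{equation}\label{max}
F_0\text{ is invisible and contains every invisible subspace.}
\end{equation}

The next lemma provides test functions for part (a). The one after it extends the Hellinger bounds to non-affine maps, for part (b).

\begin{lemma}\label{tests}
Suppose $F$ is not invisible. There are an infinite set $\mathcal{K}\subset\mathbb{N}$ and, for $k\in\mathcal{K}$, Borel functions $T_k,\overline T_k$, constants $a_k>0$ and uniformly bounded vectors $\ell_k\in\R^d$ with the following properties. For $\abs x\le1$, the function
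$$\mathcal{T}_k(x,z)=T_k\bigl(z+(A_{2^k}x)(z)\bigr)$$
is smooth in $x$, and is bounded by $\overline T_k(z)$ together with its first two derivatives in $x$. Uniformly in $k$,
$$E\,\overline T_k(Z)^2\le Ca_k^2,\qquad E\,\mathcal{T}_k(x,Z)=a_k^2\bigl\{\ell_k\cdot x+O(\abs x^2)\bigr\}.$$
Moreover, one of the following holds:
\begin{itemize}
\item[(A)] $\sum_{k\in\mathcal{K}}2^ka_k^2=\infty$, $\abs{\ell_k}\ge1/3$, and $\omega(B_n)=O(n^{-\epsilon})$ for some $\epsilon>0$;
\item[(B)] $a_k=1$ and $\abs{\ell_k}\ge2^{-k/100}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k$ be large, $A=A_{2^k}$ and $\omega_k=\omega(B_{2^k})$. By assumption, $\sum_k2^k\omega_k^2=\infty$.

\medskip

\noindent{\em A smoothing construction.} Let $\eta$ be a smooth density supported by the unit ball of $\R^d$ and not depending on $k$. Given a Borel function $T^0$ with $\abs{T^0}\le1$, put $\mu(y)=\int T^0\phi_{Ay}$ and $\bar\mu(x)=\int\mu(y)\eta(y-x)\,dy$. Assume
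\begin{equation}\label{T0}
\int(T^0)^2\phi_{Ay}\le Ca_k^2\quad\text{and}\quad\abs{\mu(y)-\mu(0)}\le Ca_k^2\qquad\text{for }\abs y\le6.
\end{equation}
For a point $x_0$ with $\abs{x_0}\le3$, define
$$T_k(z)=\int T^0\bigl(z+(Ay)(z)\bigr)\,\eta(y-x_0)\,dy-\bar\mu(x_0).$$
Since $(\mathrm{id}+u)\circ(\mathrm{id}+v)=\mathrm{id}+u+(1+u_2)v$, a change of variables shows that $\mathcal{T}_k(x,z)$ is given by the same formula, with $\eta(y-x_0)$ replaced by the density
$$\eta_x(y)=\frac1{1+(Ax)_2}\ \eta\Bigl(y-x_0-\frac{1+(Ay)_2}{1+(Ax)_2}\,x\Bigr).$$
This density vanishes for $\abs y>6$. Its $x$-derivatives of order at most $2$ differ from those of $\eta(y-x_0-x)$ by $O(2^{-k})$. Also,
$$E\,\mathcal{T}_k(x,Z)=\int\{\mu(y)-\mu(0)\}\{\eta_x(y)-\eta_0(y)\}\,dy.$$
So the general properties in the lemma hold with
$$\overline T_k(z)=C\int_{\abs y\le6}\abs{T^0(z+(Ay)(z))}\,dy+\abs{\bar\mu(x_0)},\qquad\ell_k=a_k^{-2}\nabla\bar\mu(x_0)+O(2^{-k}).$$
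It remains to choose $T^0$ and $x_0$.

\medskip

\noindent{\em First case: $\omega_k=O(2^{-\epsilon k})$ for some $\epsilon>0$.} Fix $0<\beta<\min(\epsilon,1/2)$. Let $\mathcal{K}$ be the set of $k$ such that $\omega_{k+i}\le2^{-\beta i}\omega_k$ for all $i\ge0$. For any $k$, an index $k'\ge k$ maximizing $2^{\beta k'}\omega_{k'}$ belongs to $\mathcal{K}$, and $2^k\omega_k^2\le2^{-(1-2\beta)(k'-k)}\,2^{k'}\omega_{k'}^2$. Hence $\sum_{k\in\mathcal{K}}2^k\omega_k^2=\infty$.

For $k\in\mathcal{K}$, let $a_k=\omega_k$ and choose $\abs{x^*}\le1$ with $h(Ax^*)=\omega_k$. We use the bounded test function of Baraud and Birg\'e \cite{BB},
$$T^0=\frac{\sqrt{\phi_{Ax^*}}-\sqrt\phi}{\sqrt{\phi_{Ax^*}}+\sqrt\phi}\qquad(0/0=0).$$
Then $\mu(x^*)-\mu(0)=\omega_k^2$. For $\abs y,\abs{y'}\le6$, we have $\norm{T^0\sqrt{\phi_{Ay}}}_{L^2}\le\omega_k+h(Ay)\le C\omega_k$ by \eqref{sub}, and so
$$\abs{\mu(y)-\mu(y')}\le C\omega_k\,H(\phi_{Ay},\phi_{Ay'}).$$
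This proves \eqref{T0}. If $\abs{y-y'}\le2^{-3i/2}$, then $A(y-y')\in B_{2^{k+i}}$, and the last bound is at most $C2^{-\beta i}\omega_k^2$. Fix $i$ with $C2^{-\beta i}\le1/4$, and take $\eta$ supported by the ball of radius $2^{-3i/2}$. Then $\bar\mu(x^*)-\bar\mu(0)\ge\omega_k^2/2$, so $\abs{\nabla\bar\mu(x_0)}\ge\omega_k^2/2$ for some $x_0\in[0,x^*]$. After discarding finitely many $k$, (A) holds.

\medskip

\noindent{\em Second case: there is no such $\epsilon$.} Fix any $\eta$ and define
$$\varphi_k(u)=\int\phi_{u+A_{2^k}y}\,\eta(y)\,dy,\qquad\gamma_k=\max_{u\in B_{2^{k-1}}}\norm{\varphi_k(u)-\varphi_k(0)}_{L^1}.$$
By Fubini's theorem, $\int\varphi_k(A_{2^{k+1}}y)\eta(y)\,dy=\int\varphi_{k+1}(A_{2^k}y)\eta(y)\,dy$. Hence $\norm{\varphi_k(0)-\varphi_{k+1}(0)}_{L^1}\le\gamma_k+\gamma_{k+1}$, and $\norm{\varphi_k(0)-\phi}_{L^1}\le2\sum_{i\ge k}\gamma_i$. For $u\in B_{2^k}$, the image of the density $\varphi_k(0)$ under $\mathrm{id}+u$ is $\int\phi_{u+(1+u_2)Ay}\,\eta(y)\,dy$, which is within $O(2^{-k})$ of $\varphi_k(u)$ in $L^1$. Therefore
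$$\omega_k^2\le\max_{u\in B_{2^k}}\norm{\phi_u-\phi}_{L^1}\le5\sum_{i\ge k}\gamma_i+C2^{-k}.$$
It follows that $\gamma_k\ge2^{-k/200}$ for infinitely many $k$. For these $k$, let $a_k=1$ and let $T^0$ be the sign of $\varphi_k(u)-\varphi_k(0)$, where $u=Ax^*$ attains $\gamma_k$. Then \eqref{T0} is trivial, $\abs{x^*}\le3$, and $\bar\mu(x^*)-\bar\mu(0)=\gamma_k$. So $\abs{\nabla\bar\mu(x_0)}\ge\gamma_k/3$ for some $x_0\in[0,x^*]$, which gives (B).
\end{proof}

\begin{lemma}\label{nonaff}
Let $0<\lambda\le n/10$, and let $\kappa:\R\rightarrow\R$ be Lipschitz, with $\abs{\kappa(z)-z}\le\lambda w_n(z)$ and $\abs{\kappa'-1}\le\lambda/n$. The Hellinger distance between the laws of $\kappa(Z)$ and $Z$ is at most $C\{\omega(\lambda B_n)+\lambda/n\}$, for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $\psi=\sqrt\phi$ and $w=\lambda w_n$. The distance equals $\norm{\sqrt{\kappa'}\,\psi\circ\kappa-\psi}_{L^2}$, which differs from $\norm{\psi\circ\kappa-\psi}_{L^2}$ by at most $C\lambda/n$. The function $w$ is positive except possibly at $0$. Put
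$$S(z)=\frac1{w(z)}\int_{\abs{y-z}\le4w(z)}\{\psi(y)-\psi(z)\}^2dy.$$
If $v$ is uniform on $5\lambda B_n$, then $v(z)/w(z)$ is distributed as one coordinate of a uniform point in the ball of radius $5$ of $\R^d$. Its density is bounded below on $[-4,4]$. Using \eqref{sub},
$$\int S\le C\sup_{v\in5\lambda B_n}\norm{\psi\circ(\mathrm{id}+v)-\psi}_{L^2}^2\le C\{\omega(\lambda B_n)+\lambda/n\}^2.$$
Since $w$ is $\frac1{10}$-Lipschitz, $w(\kappa(z))/w(z)\in[0.9,1.1]$. Inserting $\psi(y)$ and averaging over $\abs{y-z}\le w(z)$, we get $\{\psi(\kappa(z))-\psi(z)\}^2\le C\{S(z)+S(\kappa(z))\}$. Integration in $z$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
There are three steps.

\medskip

\noindent\textbf{Step 1: Removing a direction.} Suppose $F$ is not invisible. We construct a proper subspace $F'\subset F$ and a Borel set $\Omega_F\subset\Omega_0$, with $P(\bZ\in\Omega_F)=1$, such that
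\begin{equation}\label{rigid}
\bz,\bz'\in\Omega_F,\quad\delta\in F,\quad\bz'\text{ is the $\delta$-shift of }\bz\qquad\Longrightarrow\qquad\delta\in F'.
\end{equation}

Apply Lemma \ref{tests}. Shrinking $\mathcal{K}$, we may assume that the $\ell_k$ lie in one closed orthant and that $\ell_k/\abs{\ell_k}\rightarrow\ell$. In case (A), divergence can be preserved: by compactness, some unit vector $\ell$ is such that each of its neighborhoods carries a divergent part of $\sum_k2^ka_k^2$, and we select finitely many indices from each of a sequence of shrinking neighborhoods. Let $F'=\ell^\perp$ for type I, and $F'=\{0\}$ for types II and III.

\medskip

\noindent{\em The statistics.} Given finite sets $\mathcal{K}_j\subset\mathcal{K}$, with least elements $k_j\rightarrow\infty$, and integers $L_j\rightarrow\infty$, write $\sum^{(j)}$ for the sum over the pairs $(k,n)$ such that $k\in\mathcal{K}_j$ and $L_j2^k\le n<L_j2^{k+1}$. Each $n$ occurs at most once in this sum. Put
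$$b_j=\sum\nolimits^{(j)}a_k^2,\qquad g_j=L_j^{-3/2}\min_{k\in\mathcal{K}_j}\abs{\ell_k}.$$
We can arrange that
\begin{equation}\label{scales}
L_j^{-2}+2^{-k_j/2}=o(g_j)\qquad\text{and}\qquad\sum_j\frac1{g_j\sqrt{b_j}}<\infty.
\end{equation}
In case (A), take $L_j=j$, $k_j\ge j$, and $\mathcal{K}_j$ so large that $b_j\ge j^7$. In case (B), let $\mathcal{K}_j$ consist of the $j$-th element of $\mathcal{K}$, and take $L_j=\lceil2^{k_j/20}\rceil$.

Let $W:\R^2\rightarrow[0,1]$ be smooth, not identically zero, and supported by the unit disc centered at $2e$ or at $-2e$. The sign is fixed below, and $e$ is any unit vector for type I. Define
$$U_j(\bz)=\sum\nolimits^{(j)}W(\sqrt n\,r_{n+1})\,T_k(z_{n+1}).$$

\noindent{\em Drift and fluctuation.} Fix an integer $D$, let $\delta\in F$ with $\abs\delta\le D$, and let $j$ be large. Constants may now depend on $D$. If $\sqrt n\,\abs{r_{n+1}}\le4$, set
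$$W_n(\delta)=W\Bigl(\sqrt n\,\Gamma\bigl(\tfrac\delta{n+1},r_{n+1}\bigr)\Bigr),\qquad x_n(\delta)=A_{2^k}^{-1}G(\delta/n,r_{n+1}).$$
Otherwise set both equal to $0$. These functions depend only on $z_{n+2},z_{n+3},\ldots$ Their first two derivatives along $F$ are bounded. For type III, this is because $G(te/n,r_{n+1})$ has $t$-derivatives $-e/n+O(n^{-3/2})$ and $O(n^{-2})$. Moreover, $W_n(\delta)=W_n(0)+O(n^{-1/2})$.

Let $\lambda_n=2^k/n$, which lies between $1/(2L_j)$ and $1/L_j$, and write $\delta=te$ when $F$ is a line. If $\sqrt n\,\abs{r_{n+1}}\le4$, then \eqref{G} gives $x_n(\delta)=x_n^0+O(n^{-1/2})$, where
\begin{equation}\label{lead}
x_n^0=-\lambda_n\delta,\qquad x_n^0=-\lambda_nt,\qquad x_n^0=-t\bigl(\lambda_n,\ \lambda_n^{3/2}e_1\sqrt n\,(e\cdot r_{n+1})\bigr)
\end{equation}
for types I, II, III respectively. Decompose
\begin{equation}\label{dec}
\sum\nolimits^{(j)}W_n(\delta)\,\mathcal{T}_k\bigl(x_n(\delta),z_{n+1}\bigr)=\Delta_j(\delta)+N_j(\delta),
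\end{equation}
where $\Delta_j(\delta)=\sum^{(j)}W_n(\delta)\int\mathcal{T}_k(x_n(\delta),z)\phi(z)\,dz$. By Lemma \ref{tests} and \eqref{scales},
\begin{equation}\label{drift}
\Delta_j(\delta)=\sum\nolimits^{(j)}a_k^2\,W_n(0)\,\ell_k\cdot x_n^0+o(b_jg_j).
\end{equation}
At $\bz=\bZ$, the summands of $N_j(\delta)$, and those of its first two derivatives, are reverse martingale differences with second moments at most $Ca_k^2$. The Sobolev embedding $W^{2,2}\subset L^\infty$, on a ball of dimension at most $2$, yields
\begin{equation}\label{fluct}
E\sup_{\delta\in F,\,\abs\delta\le D}N_j(\delta)^2\le Cb_j.
\end{equation}

\noindent{\em Replacing $r_n$ with $r_{n+1}$.} Let $\bz'$ be the $\delta$-shift of $\bz$, and assume $z_{n+1}=o(n^{1/4})$. For large $n$, $W(\sqrt n\,r_{n+1}')=W_n(\delta)$. So, by \eqref{shift}, $U_j(\bz')$ differs from \eqref{dec} only in that $G(\delta/n,r_n)$ appears in place of $G(\delta/n,r_{n+1})$. By \eqref{Phi}, these two maps differ by $O(n^{-2}(1+z_{n+1}^2))=o(n^{-3/2})$. Thus both belong to $B_{2^k}$ whenever $j$ is large and $W_n(\delta)\ne0$. The bound on $\nabla_x\mathcal{T}_k$ shows that $T_k$ is Lipschitz on $[z-w_{2^k}(z),z+w_{2^k}(z)]$ with constant $\overline T_k(z)/w_{2^k}(z)$. Since $w_{2^k}\ge w_n$, for large $j$ we obtain
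\begin{equation}\label{repl}
\abs{U_j(\bz')-\Delta_j(\delta)-N_j(\delta)}\le CR_j,\qquad R_j=\sum\nolimits^{(j)}\overline T_k(z_{n+1})\,\rho_n(z_{n+1}).
\end{equation}
Here $\rho_n(z)=(1+z^2)/n$ for types I and II, and $\rho_n(z)=n^{-2}(1+\abs z)^3/w_n(z)$ for type III.

We claim that $\sum^{(j)}E\rho_n(Z)^2\le C$. Only type III needs an argument. There,
$$w_n(z)\ge\max\bigl\{n^{-1}\abs{e(z)},\ n^{-3/2}\sqrt{1+z^2}\bigr\}.$$
The second lower bound gives $E\rho_n(Z)^2\le C/n$. This suffices in case (B), where $n$ ranges over a single dyadic block. In case (A), a geometric mean of the two lower bounds gives, for $0<\gamma<1$,
$$\rho_n(z)^2\le Cn^{-1-\gamma}(1+\abs z)^{4+2\gamma}\abs{e(z)}^{-2\gamma}.$$
The distribution function of $Z$ is H\"older continuous, since $P(z<Z\le z+t)\le\omega(t)$ and $\omega(n^{-3/2})\le\omega(B_n)=O(n^{-\epsilon})$. Hence $1/\abs{e(Z)}$ has a moment of some positive order. As $E\abs Z^u<\infty$ with $u>4$, the last bound is integrable for small $\gamma$. The claim follows, and the Cauchy--Schwarz inequality gives $ER_j\le C\sqrt{b_j}$.

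\medskip

\noindent{\em Conclusion of Step 1.} Let $\Omega_F$ be the set of $\bz\in\Omega_0$ such that
\begin{itemize}
\item[(i)] $z_{n+1}=o(n^{1/4})$;
\item[(ii)] $R_j+\sup_{\delta\in F,\,\abs\delta\le D}\abs{N_j(\delta)}=o(b_jg_j)$ for every integer $D$;
\item[(iii)] $\limsup_jb_j^{-1}\sum^{(j)}a_k^2\,W(\sqrt n\,r_{n+1})>0$.
\end{itemize}
Property (i) holds a.s. because $EZ^4<\infty$. Property (ii) holds a.s. by \eqref{scales}, \eqref{fluct}, the bound on $ER_j$ and the Borel--Cantelli lemma. The averages in (iii) lie in $[0,1]$, and by \eqref{clt} their means have a positive limit. Their limsup thus has positive mean, and it is a.s. constant by Kolmogorov's zero-one law. So $P(\bZ\in\Omega_F)=1$.

Take $\bz,\bz',\delta$ as in \eqref{rigid}. Since $U_j=N_j(0)$, property (ii) for $\bz'$ gives $U_j(\bz')=o(b_jg_j)$. Then \eqref{drift}, \eqref{repl} and property (ii) for $\bz$ give
\begin{equation}\label{contra}
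\sum\nolimits^{(j)}a_k^2\,W(\sqrt n\,r_{n+1})\,\ell_k\cdot x_n^0=o(b_jg_j).
\end{equation}
Suppose $\delta\notin F'$. By \eqref{lead}, for large $j$ the numbers $\ell_k\cdot x_n^0$ with non-zero weight in \eqref{contra} have the same sign and modulus at least $cg_j$, with $c>0$ independent of $j$. For type I this follows from $\ell\cdot\delta\ne0$, and for type II it is immediate. For type III, $\sqrt n\,(e\cdot r_{n+1})$ has modulus at least $1$ and a sign determined by the center of $W$. We choose that center so that the two summands of $\ell_k\cdot x_n^0$ agree in sign, a choice which depends only on $e_1$ and on the orthant of the $\ell_k$. Now \eqref{contra} contradicts (iii), and \eqref{rigid} is proved.

\medskip

\noindent\textbf{Step 2: Proof of (a).} Start from $F=\R^2$ and apply Step 1, at most twice, until an invisible subspace is reached. By \eqref{max}, this produces a Borel set $\Omega^*\subset\Omega_0$ of probability one with the following property: if two elements of $\Omega^*$ are related by a $\delta$-shift, then $\delta\in F_0$.

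Let $\bz(\tau,y)$ be the innovations of the run $y$ computed from $\tau$. When $\bz(\tau,y)\in\Omega^*$, let $\pi(\tau,y)$ be the orthogonal projection of $\tau$ on $(J(y)F_0)^\perp$. By the property of $\Omega^*$, it does not depend on $\tau$. The pairs $(y,\pi(\tau,y))$ therefore form the graph of a partial function, and this graph is analytic. By Lusin's separation theorem and Kuratowski's extension theorem \cite[14.7 and 12.2]{KEC}, the function extends to a Borel map $\hat\tau$. Since $P_\tau(\bz(\tau,Y)\in\Omega^*)=1$ for every $\tau$, part (a) follows.

\medskip

\noindent\textbf{Step 3: Proof of (b).} We may assume $F_0\ne\{0\}$. Let $B_n$ be the sets attached to $F_0$. It is enough to show that
\begin{equation}\label{tv}
\norm{\mathrm{law}(\tau+J\delta,Y)-\mathrm{law}(\tau,Y)}\longrightarrow0\qquad\text{as }\delta\rightarrow0\text{ in }F_0.
\end{equation}
Indeed, let $\mu_Y$ be the conditional law of $\tau$. By (a), it is carried by $\hat\tau(Y)+JF_0$. The average of its translates by $J\delta$, over $\delta$ in a small ball of $F_0$, is absolutely continuous on that set. By \eqref{tv}, the expected distance of this average from $\mu_Y$ tends to $0$ with the radius. So the singular part of $\mu_Y$ vanishes a.s.

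To prove \eqref{tv}, fix $D>0$ and a compact $K\subset\R\times(-1,\infty)$. They can be chosen so that the event
$$\Omega_1=\bigl\{r_n\in K\text{ and }\abs{Z_{n+1}}\le Dn^{1/4}\text{ for all }n\ge s\bigr\}$$
has probability as close to $1$ as we wish. Let $\delta\in F_0$ be small, and let $[z]_n$ be $z$ truncated at $\pm Dn^{1/4}$. Define
$$\kappa_n(z)=z+G\bigl(\delta/n,\ \Phi_n(r_{n+1},[z]_n)\bigr)(z)\qquad\text{if }r_{n+1}\in K,$$
and $\kappa_n(z)=z$ otherwise. Put $\widetilde Z_{n+1}=\kappa_n(Z_{n+1})$. On $\Omega_1$, we have $\tau+J\delta\in\Theta$ and $\widetilde\bZ$ is the $\delta$-shift of $\bZ$.

If $r_{n+1}\in K$, the point $\Phi_n(r_{n+1},[z]_n)$ stays in a fixed compact subset of $\R\times(-1,\infty)$ and has norm at most $\abs{r_{n+1}}+Cn^{-1/2}$. By \eqref{Phi} and \eqref{G}, $\kappa_n$ then satisfies the assumptions of Lemma \ref{nonaff} with $\lambda=C\abs\delta(1+\sqrt n\,\abs{r_{n+1}})$. Let $H_n$ be the Hellinger distance between $\phi$ and the conditional density of $\widetilde Z_{n+1}$ given $Z_{n+2},Z_{n+3},\ldots$ Lemma \ref{nonaff}, \eqref{sub} and \eqref{clt} give
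$$\sum_nEH_n^2\le C\sum_n\bigl\{\omega(\abs\delta B_n)^2+\abs\delta^2n^{-2}\bigr\}.$$
Since $F_0$ is invisible, the right-hand side tends to $0$ as $\delta\rightarrow0$, by dominated convergence.

Fix $N$, condition on $(Z_i)_{i>N}$, and read $\widetilde Z_N,\widetilde Z_{N-1},\ldots,\widetilde Z_{s+1}$ in this order. Each $\kappa_n$ is a bijection determined by the later innovations. Hence the variables already read determine the corresponding $Z_i$, and the successive predictive densities are at distance $H_n$ from $\phi$. Apply Lemma \ref{hell}, take expectations, and let $N\rightarrow\infty$. For every $\epsilon\in(0,1)$,
$$\norm{\mathrm{law}(\widetilde\bZ)-\mathrm{law}(\bZ)}\le2\sqrt\epsilon+\epsilon^{-1}\sum_nEH_n^2.$$
So this distance tends to $0$ with $\delta$.

Finally, encode $\tau$ by $\vartheta=(M_s,\sqrt{Q_s})$, which has a density and is independent of $\bZ$. On $\Omega_1$, the point $\tau+J\delta$ is encoded by
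$$\widetilde\vartheta=\Bigl(M_s+\sqrt{Q_s}\,\frac{\delta_1}{s\,\sigma_s},\ \sqrt{Q_s}\,\frac{\sigma_s'}{\sigma_s}\Bigr).$$
Put $\widetilde\vartheta=\vartheta$ off $\Omega_1$. Given $\bZ$, the variable $\widetilde\vartheta$ is the image of $\vartheta$ under a linear map which tends to the identity as $\delta\rightarrow0$. Hence $\norm{\mathrm{law}(\widetilde\vartheta,\widetilde\bZ)-\mathrm{law}(\vartheta,\widetilde\bZ)}\rightarrow0$. By independence, $\norm{\mathrm{law}(\vartheta,\widetilde\bZ)-\mathrm{law}(\vartheta,\bZ)}\rightarrow0$ as well. On $\Omega_1$, the measurable map which sends $(\vartheta,\bZ)$ to $(\tau,Y)$ sends $(\widetilde\vartheta,\widetilde\bZ)$ to $(\tau+J\delta,Y)$. The limsup in \eqref{tv} is therefore at most $1-P(\Omega_1)$, which is arbitrarily small.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{two}}]
The line $JF_0$ has slope $2M+2\sqrt Q\,e_2/e_1$, whose law has no atoms by Lemma \ref{dens}. Thus, for $\tau\ne\tau'$, we have $\tau-\tau'\notin JF_0$, $P_{\tau'}$-a.s. By Theorem \ref{main}(a), the event $\{\tau\in\hat\tau(Y)+JF_0\}$ has probability $1$ under $P_\tau$ and $0$ under $P_{\tau'}$. For the same reason, two independent runs a.s. give non-parallel lines, which meet at $\tau$. If consistent estimators existed, a random $\tau$ with a density would be a.s. a function of $Y$. This is excluded by Theorem \ref{main}(b).
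\end{proof}

\end{document}
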